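# Greedy Splicing: A Short Proof of the Devanur–Huang Bounds for Flow Time Plus Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devanur and Huang proved that weighted flow time plus energy can be minimized online on unrelated machines with competitive ratio $O(\Gamma/\log\Gamma)$. Their power functions are convex, satisfy $sf'(s)\le\Gamma f(s)$, and admit an optimal speed for every pending weight. We give a short proof of this theorem under the same assumptions, with smaller constants. For integral flow time we use a simpler algorithm, which splices each new job into an existing schedule and never revises a speed. Its analysis averages one inequality over the optimal schedule, and uses no convex program, dual solution or potential function. One more lemma handles fractional flow time. The same inequality gives the ratio $1+2/\epsilon$ with a $1+\epsilon$ speed-up, with no bound on $\Gamma$.

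## 1 Introduction

In online scheduling on *unrelated machines*, jobs appear over time, and both the volume and the weight of a job depend on the machine that receives it. A job may be interrupted, but it may not change machines. Its *flow time* is the time it spends in the system. With *speed scaling*, the scheduler also chooses how fast each machine runs, and a machine at speed $s$ draws power $f(s)$. The goal is to minimize weighted flow time plus energy.

Let $\Gamma$ be an upper bound on $sf'(s)/f(s)$, so that $\Gamma=\alpha$ for $f(s)=s^\alpha$. The main theorem of Devanur and Huang [9, Theorems 2.3 and 3.2] gives, for every $C\ge1$, an online algorithm with competitive ratio $2\Gamma_C$, where

$$\Gamma_C=\frac{C\,(C^\Gamma+\Gamma-1)}{\Gamma C-\Gamma+1}.$$

It covers integral and fractional flow time, and a suitable $C$ yields $8\Gamma/\log_2\Gamma$.

Under the same assumptions, listed in Section 2, we obtain for both objectives the ratio

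$$R(\Gamma)=\min_{c>1}\ \max\Big\{\frac{c+1}{c-1},\ c^{\Gamma-1}\Big\}.$$

We show that $R(\Gamma)<2\Gamma_C$ for all $\Gamma>1$ and $C\ge1$, so the full guarantee of [9] follows. Our algorithms, like theirs, are deterministic and assign each job on release. They are different algorithms, however, and we make no claim about the particular ones in [9].

**Table 1: Competitive ratios on unrelated machines.**

| | Devanur–Huang [9] | Here, integral | Here, fractional |
|---|---|---|---|
| Any $\Gamma>1$ | $2\Gamma_C$ | $R(\Gamma)<2\Gamma_C$ | $R(\Gamma)<2\Gamma_C$ |
| Closed form | $8\Gamma/\log_2\Gamma$ | $4\Gamma/\log_2\Gamma$ | $4\Gamma/\log_2\Gamma$ |
| $\Gamma=2$ | $4$ | $2$ | $1+\sqrt2$ |
| $\Gamma=3$ | $5.581$ | $2.78$ | $3.39$ |
| Speed-up $1+\epsilon$, no bound on $\Gamma$ | $2+2/\epsilon$ | $1+2/\epsilon$ | $1+2/\epsilon$ |

For completeness, Section 5 rederives the lower bound of [9], for deterministic algorithms and for randomized algorithms that assign jobs on release.

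**Techniques and proof overview.** The proof in [9] builds a convex relaxation with a correction term and takes its Fenchel dual. It then characterizes optimal single-machine schedules. To gain the logarithmic factor, it introduces an auxiliary dual objective, an auxiliary power function and an auxiliary instance. Two choices make these steps unnecessary.

First, we do not reoptimize. To serve a new job, we pause the planned schedule of one machine at some time $t$, run the job at some speed $s$, and resume. The cost of this operation has an exact one-line formula, and no job ever finishes earlier because of it.

Second, we choose the machine, $t$ and $s$ greedily for the objective $F+\lambda E$. Here $F$ is weighted flow time, $E$ is energy, and $\lambda=1-1/c$.

Whenever the optimum works on a job, the algorithm could have spliced that job in at the same moment, on the same machine, at $c$ times the speed. Averaging over these options and summing over jobs gives

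$$F+\lambda E\ \le\ \frac Fc+\Big(1+\frac1c\Big)F^*+\lambda c^{\Gamma-1}E^*,$$

where stars refer to the optimum. After we subtract $F/c$, the left side is $\lambda(F+E)$, and the ratio follows.

**Related work.** The objective is due to Albers and Fujiwara [1]. Single machines were studied further in [6, 5, 3], and machines with different power functions by Gupta, Krishnaswamy and Pruhs [10]. Chadha et al. [7] and Anand, Garg and Kumar [2] treated unrelated machines with a speed-up. Independently of [9], Nguyen [13] obtained $O(\alpha/\log\alpha)$ for $f(s)=s^\alpha$ by Lagrangian duality.

Our argument is closest to [2] and [9], and it borrows the following ideas.

- Anand et al. [2] dispatch by marginal cost and bound that cost in terms of the pending weight at every later time. At fixed speed, our proof is essentially their dual fitting with weak duality written out.
- An insertion that leaves earlier jobs untouched appears as an estimate in [9, Lemma 3.1]. We make it the algorithm. Running faster than the myopic optimum is also central to [9], and discounting energy by $\lambda$ is our way of doing so.
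- Absorbing a fraction of the algorithm's own cost is familiar from greedy load balancing [4] and smoothness arguments [14].
- The integral over density thresholds in Section 3 is in the style of [5, 10].

**Recent related work.** Chen, Im and Petety [8] reprove the fixed-speed result of [2] using a potential function and supermodularity. For unknown job volumes, with migration allowed, Im et al. [11] treat flow time plus energy, and Jäger, Lindermayr and Zondervan [12] treat flow time at fixed speed. The proofs below rely on none of the cited results.

## 2 Weighted integral flow time plus energy

**Input.** There are finitely many machines and jobs. Machine $i$ has a convex, non-decreasing power function $f_i:[0,\infty)\to[0,\infty]$ with $f_i(0)=0$. Job $j$ has a release time $r_j\ge0$. On each machine $i$ that can process it, it has a volume $v_{ij}>0$ and a weight $w_{ij}>0$. An online algorithm learns of job $j$ at time $r_j$. Simultaneous releases are revealed one at a time.

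**Output.** A schedule assigns each job to one machine. For each machine $i$ and time $t$, it specifies a speed $s_i(t)$ and at most one job to process. A job $j$ assigned to $i$ must receive volume $v_{ij}$ there, starting no earlier than $r_j$.

**Objective.** If job $j$ finishes on machine $i$ at time $d_j$, its weighted flow time is $F_j=w_{ij}(d_j-r_j)$. The *pending weight* $W_i(t)$ is the total weight of the jobs on $i$ with $r_j\le t<d_j$. We minimize $F+E$, where

$$F=\sum_jF_j=\sum_i\int_0^\infty W_i(t)\,dt,\qquad E=\sum_i\int_0^\infty f_i(s_i(t))\,dt .$$

**Assumptions.** All our upper bounds use the first of the following conditions. Those without a speed-up also use the second.

- **(A)** For all $i$ and $z>0$, the function $(z+f_i(s))/s$ attains a finite minimum over $s>0$.
- **(B)** Each $f_i$ is finite and differentiable, and $sf_i'(s)\le\Gamma f_i(s)$ for all $s>0$, where $\Gamma>1$.

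For differentiable $f_i$, the minimizers in (A) are the solutions of $sf_i'(s)-f_i(s)=z$. This equation defines the speed in [9], so the algorithms there also need (A). The least $\Gamma$ in (B) is the parameter $\Gamma_f$ of [9]. Condition (B) says that $f_i(s)/s^\Gamma$ is non-increasing, and hence

$$f_i(cs)\le c^\Gamma f_i(s)\qquad\text{for }c\ge1. \tag{2.1}$$

### 2.1 The splicing algorithm

Fix $c>1$ and put $\lambda=1-1/c$. Each machine follows a *plan*, which is a schedule completing all the jobs it has received so far.

To *splice* job $j$ into machine $i$ at time $t\ge r_j$ and speed $s>0$, keep the plan before $t$, run $j$ for $v_{ij}/s$ time units, and postpone the rest of the plan by that amount. Job $j$ then has flow time $t-r_j+v_{ij}/s$. Old jobs of total weight $W_i(t)$ are delayed by $v_{ij}/s$, and their energy is unchanged. So the value of $F+\lambda E$ for the plans rises by exactly

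$$w_{ij}(t-r_j)+\frac{v_{ij}}{s}\Big(W_i(t)+w_{ij}+\lambda f_i(s)\Big), \tag{2.2}$$

where $W_i$ refers to the plan before the splice.

> **Splicing algorithm with parameter $c$**
>
> **Job assignment, job selection and speed scaling:** When job $j$ is released, splice it in using a triple $(i,t,s)$ that minimizes (2.2). Between releases, follow the plans.

*Figure 1: The algorithm for integral flow time.*

A minimizer exists. Only $r_j$ and the later planned completion times need to be tried for $t$, because $W_i$ is constant from each of these times until the next. For each of them, (A) supplies a best speed.

**Theorem 2.1.** *Assume (A). Consider any schedule $S^*$ of the same jobs, with weighted flow time $F^*$ and speeds $s_i^*(t)$. The splicing algorithm satisfies*

$$F+E\ \le\ \frac{c+1}{c-1}\,F^*+\frac1c\sum_i\int_0^\infty f_i\big(c\,s_i^*(t)\big)\,dt. \tag{2.3}$$

*If (B) also holds, the algorithm is $\max\{\frac{c+1}{c-1},\,c^{\Gamma-1}\}$-competitive.*

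*Proof.* Let $\Delta_j$ be the minimum of (2.2) at the release of $j$. Then $\sum_j\Delta_j=F+\lambda E$.

A splice never makes a completion time earlier, so it never lowers any $W_i(t)$. Hence (2.2) remains an upper bound on $\Delta_j$, for every $(i,t,s)$, if $W_i$ denotes the pending weight in the algorithm's *final* schedule. We use that meaning for the rest of the proof.

Suppose $S^*$ assigns $j$ to machine $i$. Let $F_j^*$ be its weighted flow time there, and let $T_j$ be the set of times at which $S^*$ processes it at positive speed. Then $s_i^*(t)/v_{ij}$ is a probability density on $T_j$. Put $s=c\,s_i^*(t)$ in (2.2) and average over $t$ with this density:

$$\Delta_j\le\int_{T_j}w_{ij}(t-r_j)\frac{s_i^*(t)}{v_{ij}}\,dt+\frac1c\int_{T_j}\Big(W_i(t)+w_{ij}+\lambda f_i(c\,s_i^*(t))\Big)dt.$$

The set $T_j$ lies between the release of $j$ and its completion in $S^*$. So the first integral and $\int_{T_j}w_{ij}\,dt$ are each at most $F_j^*$, and

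$$\Delta_j\le\Big(1+\frac1c\Big)F_j^*+\frac1c\int_{T_j}\Big(W_i(t)+\lambda f_i(c\,s_i^*(t))\Big)dt. \tag{2.4}$$

Jobs that share a machine in $S^*$ have disjoint sets $T_j$. Summing (2.4) therefore gives

$$F+\lambda E\le\Big(1+\frac1c\Big)F^*+\frac Fc+\frac\lambda c\sum_i\int_0^\infty f_i(c\,s_i^*(t))\,dt .$$

Subtract $F/c$ and divide by $\lambda=1-1/c$ to obtain (2.3). Under (B), inequality (2.1) bounds the last term of (2.3) by $c^{\Gamma-1}$ times the energy of $S^*$. ∎

### 2.2 Choosing the parameter

With the best $c$, the ratio is $R(\Gamma)$. It remains only to compare this number with those of [9].

**Corollary 2.1.** *For all $\Gamma>1$ and $C\ge1$, we have $R(\Gamma)<2\Gamma_C$ and $R(\Gamma)<4\Gamma/\log_2\Gamma$. Also, $R(2)\le1+\sqrt2$ and $R(3)<3.39$.*

*Proof.* For the last two bounds, take $c=1+\sqrt2$ and $c=1.84$.

For the others, we first show that $R(\Gamma)<2x$ whenever $x\ge1$ and $x\ln x\ge\Gamma-1$. Take $c=1+\frac2{2x-1}$. Then $\frac{c+1}{c-1}=2x$, and

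$$(\Gamma-1)\ln c\le\frac{2x\ln x}{2x-1}=\ln x+\frac{\ln x}{2x-1}\le\ln x+\frac12<\ln(2x).$$

A slightly larger $c$ makes both terms in the definition of $R(\Gamma)$ smaller than $2x$.

Now let $x=\Gamma_C$ and $u=\Gamma\ln C$. Since $1-1/C\le\ln C$,

$$x=\frac{C^\Gamma+\Gamma-1}{1+(\Gamma-1)(1-1/C)}\ge\frac{e^u+\Gamma-1}{1+u}\ge1 .$$

Thus $\Gamma-1\le x(1+u)-e^u\le x\ln x$, where the last step uses $e^u\ge x(1+u-\ln x)$. This proves the first bound.

Finally, let $K=1+1/e$ and $x=K\Gamma/\ln\Gamma\ge1$. Applying $\ln y\le y/e$ to $y=(\ln\Gamma)/K$ gives

$$\ln x\ge\Big(1-\frac1{Ke}\Big)\ln\Gamma=\frac{\ln\Gamma}{K}.$$

So $x\ln x\ge\Gamma$. Since $K<2\ln2$, we have $2x<4\Gamma/\log_2\Gamma$. ∎

**Remark 2.1.** The integral entries of Table 1 for $\Gamma=2,3$ need one more observation. By convexity, we may assume that $S^*$ uses a constant speed on each $T_j$: averaging the speed keeps the completion time and does not raise the energy.

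Write $p=|T_j|$. The averaging density is now uniform, so its mean precedes the completion of $j$ by at least $p/2$. For $c\le2$, the first term of (2.4) can therefore be replaced by

$$F_j^*+\Big(\frac1c-\frac12\Big)w_{ij}\,p\le\Big(\frac12+\frac1c\Big)F_j^* .$$

The ratio becomes $\max\{\frac{c+2}{2(c-1)},c^{\Gamma-1}\}$. This is $2$ for $\Gamma=2$ and $c=2$, and it is $25/9<2.78$ for $\Gamma=3$ and $c=5/3$.

## 3 Weighted fractional flow time plus energy

In the fractional objective, a released job $j$ on machine $i$ contributes only its remaining weight $h_j(t)$, which is $w_{ij}$ times its unprocessed fraction. The pending weight $W_i(t)$ is the sum of these contributions, and

$$F_j=\int_{r_j}^\infty h_j(t)\,dt=\int_{\{t:\ j\text{ runs}\}}w_{ij}(t-r_j)\frac{s_i(t)}{v_{ij}}\,dt. \tag{3.1}$$

We still have $F=\sum_i\int W_i$. Our aim is to prove (2.4) again.

**Algorithm.** Keep $\lambda=1-1/c$. For $z\ge0$, define

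$$\phi_i(z)=\inf_{s>0}\frac{z+\lambda f_i(s)}{s}.$$

This is the least cost per unit of volume while weight $z$ is pending. For $z>0$, let $\sigma_i(z)$ be a minimizing speed, which exists by (A).

As an infimum of increasing affine functions, $\phi_i$ is concave, non-decreasing and continuous on $[0,\infty)$. It has supergradient $1/\sigma_i(z)$ at $z>0$, so $\phi_i(b)-\phi_i(a)=\int_a^b dz/\sigma_i(z)$.

> **Fractional greedy algorithm with parameter $c$**
>
> **Speed scaling:** While machine $i$ has work, run it at speed $\sigma_i(W_i(t))$.
>
> **Job selection:** Process a pending job with the smallest $v_{ij}/w_{ij}$. These two rules, applied with no further releases, define the plan.
>
> **Job assignment:** Give each new job to a machine on which it raises the planned value of $F+\lambda E$ least.

*Figure 2: The algorithm for fractional flow time.*

For $f_i(s)=s^\alpha$, the first two rules are those of [9] with $C=\lambda^{-1/\alpha}$.

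**Theorem 3.1.** *Assume (A). For fractional flow time, the fractional greedy algorithm satisfies (2.3) against every schedule $S^*$. If (B) also holds, it is $R(\Gamma)$-competitive with the best choice of $c$.*

**Competitive ratio.** The next lemma replaces the two properties of a splice that we used in Section 2. It concerns one machine, whose index we omit.

**Lemma 3.1.** *Suppose a job of volume $v$ and weight $w$ is added at time $r$ to a plan with pending weight $W$. Then no value $W(t)$ decreases. Moreover, $F+\lambda E$ rises by $\int_0^wD(h)\,dh$, for a function $D$ satisfying*

$$D(h)\le t-r+\frac vw\,\phi\big(W(t)+h\big)\qquad\text{for all }t\ge r,$$

*where $W$ refers to the old plan.*

*Proof.* For $\theta\ge0$, let $U(\theta)$ be the remaining weight, at time $r$, of the old jobs whose ratio of volume to weight exceeds $\theta$. These jobs are processed last. So when the pending weight has fallen to $z$, the running job has ratio $g(z)=\int_0^\infty\mathbf 1[z\le U(\theta)]\,d\theta$.

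Removing weight $dz$ at that point takes time $g(z)\,dz/\sigma(z)$ and contributes $\phi(z)g(z)\,dz$ to $F+\lambda E$. Let $Q$ be the value of $F+\lambda E$ that the plan incurs after time $r$, and let $\tau(y)$ be the time it needs to bring the pending weight to at most $y$. Integrating over $z$ gives

$$Q=\int_0^\infty\!\!\int_0^{U(\theta)}\phi(z)\,dz\,d\theta,\qquad \tau(y)=\int_0^\infty\big(\phi(U(\theta))-\phi(y)\big)^+d\theta .$$

The new job adds $w$ to $U(\theta)$ for $\theta<v/w$. Thus no $\tau(y)$ decreases, and so no $W(t)$ decreases. Also, $Q$ rises by $\int_0^wD(h)\,dh$, where

$$D(h)=\int_0^{v/w}\phi(U(\theta)+h)\,d\theta .$$

Since $\phi$ is concave and non-decreasing,

$$\phi(U(\theta)+h)\le\phi(W(t)+h)+\big(\phi(U(\theta))-\phi(W(t))\big)^+ .$$

Integrate over $\theta\in[0,v/w]$ and use $\tau(W(t))\le t-r$. ∎

*Proof of Theorem 3.1.* Let $\Delta_j$ be the increase in $F+\lambda E$ caused by job $j$. Define $i$, $T_j$ and $F_j^*$ as in Section 2, and let $h_j^*(t)$ be the remaining weight of $j$ in $S^*$.

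The algorithm could have chosen machine $i$, so $\Delta_j\le\int_0^{w_{ij}}D(h)\,dh$, with $D$ from Lemma 3.1. Later assignments never lower $W_i(t)$, so the bound on $D$ also holds with the final $W_i$. Substitute $h=h_j^*(t)$, which falls at rate $w_{ij}s_i^*(t)/v_{ij}$ on $T_j$. By (3.1) and the definition of $\phi_i$,

$$\begin{aligned}
\Delta_j&\le F_j^*+\int_{T_j}s_i^*(t)\,\phi_i\big(W_i(t)+h_j^*(t)\big)\,dt\\
&\le F_j^*+\frac1c\int_{T_j}\Big(W_i(t)+h_j^*(t)+\lambda f_i(c\,s_i^*(t))\Big)dt .
\end{aligned}$$

Since $\int_{T_j}h_j^*(t)\,dt\le F_j^*$, this gives (2.4). The summation at the end of the proof of Theorem 2.1 now applies unchanged. ∎

## 4 Resource augmentation

With a speed-up of $1+\epsilon$, the online machine $i$ has power function $g_i(s)=f_i(s/(1+\epsilon))$, while the offline machine keeps $f_i$.

**Theorem 4.1.** *Assume (A), and let $\epsilon>0$. Run with power functions $g_i$ and $c=1+\epsilon$, the algorithms of Figures 1 and 2 are $(1+2/\epsilon)$-competitive for their respective objectives.*

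*Proof.* The functions $g_i$ inherit (A), and $g_i(cs)=f_i(s)$. Let $E^*$ be the energy of $S^*$ under the functions $f_i$. Then (2.3), applied to the $g_i$, reads

$$F+E\le\Big(1+\frac2\epsilon\Big)F^*+\frac{E^*}{1+\epsilon}.\qquad∎$$

The function that is $0$ on $[0,1]$ and infinite beyond $1$ satisfies (A). So Theorem 4.1 includes weighted flow time on fixed-speed machines.

## 5 Lower bound

The instance in this section is that of [9, Section 5], with different parameters. We bound its cost using one tangent line.

**Theorem 5.1.** *Let $\Gamma\ge2$, and let $f$ be a differentiable power function. Suppose that $f(s_0)>0$ and that $sf'(s)\ge\Gamma f(s)$ for $s_0\le s\le(1+\frac{\log_2\Gamma}{\Gamma})s_0$. On two machines with power function $f$, and for either objective, every deterministic online algorithm has competitive ratio at least $\Gamma/(4\log_2\Gamma)$. So does every randomized algorithm that assigns jobs on release.*

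*Proof.* The bound is at most $1$ for $\Gamma\le16$, so assume $\Gamma>16$. Rescale so that $s_0=f(s_0)=1$, and put

$$\delta=\frac{4\log_2\Gamma}{5\Gamma}\le\frac15,\qquad m=f'(1+\delta),\qquad w=m\delta .$$

The hypothesis gives $f(1+\delta)\ge(1+\delta)^\Gamma\ge e^{0.9\delta\Gamma}\ge\Gamma$, and hence $m\ge\Gamma^2/(1+\delta)$. Since $\Gamma\delta\ge3.2$,

$$w\ge\Big(\frac{\Gamma\delta}{1+\delta}\Big)^2\Big(1+\frac1\delta\Big)\ge7\Big(1+\frac1\delta\Big).$$

Release a job of volume $1$ and weight $w$ that can run on either machine. Follow it with a stream of $n$ jobs, all restricted to the same machine. They have volume $\eta=1/(n\delta)$ and weight $w\eta$, and they are released $\eta$ apart. We will let $\eta\to0$ with $f$ and $\Gamma$ fixed.

Against a deterministic algorithm, start the stream once volume $\eta$ of the first job has been processed, and put it on that job's machine. Against a randomized algorithm, start it as soon as the first job is assigned, on a uniformly random machine.

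An offline schedule can put the first job on the other machine and run every job on release at speed $1$. Its cost is at most $w+1+1/\delta+O(\eta)\le\frac87w+O(\eta)$.

With probability at least $1/2$, the online algorithm has all the jobs on one machine. Consider this event, and measure time from the start of the stream. Convexity gives $f(s)\ge m(s-1-\delta)$, so the volume processed during $[0,t]$ is at most $(1+\delta)t+E/m$. For $t\le1/\delta$, the unprocessed volume is therefore at least $1-\eta-\delta t-E/m$. Every job has weight $w$ per unit of volume, so for either objective

$$F\ge w\int_0^{1/\delta}\Big(1-\eta-\delta t-\frac Em\Big)dt=\frac w{2\delta}-E-O(\eta).$$

The expected online cost is thus at least $w/(4\delta)-O(\eta)$. As $\eta\to0$, the ratio is at least

$$\frac7{32\delta}=\frac{35}{128}\cdot\frac{\Gamma}{\log_2\Gamma}>\frac{\Gamma}{4\log_2\Gamma}.\qquad∎$$
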